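# Transporting Functions of Counterfactual Probabilities: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Correa, Lee and Bareinboim (2022) gave a complete algorithm for transporting one counterfactual probability to a target domain from observational and interventional distributions. We extend both the queries and the data in that theorem. The query may be any rational function of probabilities of nested counterfactual events, such as a contrast, a ratio or a covariance. The data may include single treatment arms, edge interventions, and a class of designs that evaluate a mechanism several times on the same unit. We show that every counterfactual probability factors into *primes*, and that distinct primes are algebraically independent. A query is transportable exactly when every prime on which it depends is covered by the data, in a graphical sense. If no design repeats a mechanism, this is decidable in deterministic polynomial time for explicitly written quotients, and it is equivalent to polynomial identity testing for queries given by circuits. With repetition, the problem for explicit quotients is NP-complete. The impossibility proofs use only models of full support.

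## 1. Introduction

The counterfactual quantities that guide decisions are seldom single probabilities. A direct effect is a difference, a relative risk is a quotient, and the value of treating a patient weighs benefit against harm. Such a combination can be determined by the data even when none of its terms is (Li & Pearl, 2019).

Structural causal models give these quantities their meaning (Pearl, 2000). For a single probability, there are identification algorithms for causal effects (Tian & Pearl, 2002; Lee et al., 2019; Kivva et al., 2022) and for counterfactuals (Shpitser & Pearl, 2007; Correa et al., 2021). Transportability theory allows the data to come from several populations (Pearl & Bareinboim, 2011; Lee et al., 2020; Correa & Bareinboim, 2020).

Correa et al. (2022), henceforth CLB, joined these lines of work. Their Theorem 5.1 states that the algorithm CTFTR decides, in time $O(n^4z)$, whether a probability $P^*(\mathbf y_*\mid\mathbf x_*)$ is transportable from $z$ positive observational or interventional distributions over $n$ variables. This leaves two questions. Failure on the terms of a contrast says nothing about the contrast. Also, the data cannot themselves be counterfactual. The following example raises both.

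**Example 1.1 (Benefit and harm).** A drug $X$ affects recovery $Y$ directly and through a biomarker $Z$, and $X$ is confounded with $Z$. The target population $\pi^*$ supplies a randomized trial. A laboratory population $\pi^1$ shares the mechanism of $Y$ with the target, but not that of $Z$. It supplies a study in which each subject's response is measured at two chosen values of $(X,Z)$. Consider

$$b=P^*(Y_1=1,Y_0\ne1),\qquad h=P^*(Y_0=1,Y_1\ne1),\qquad d=P^*(Y_{1,Z_0}=1,Y_0\ne1).$$

These are the probabilities of benefit, of harm, and of benefit through the direct path. Neither $b$ nor $h$ is transportable, but $b-h$ is. So is

$$d=\sum_z P^*(Z_0=z)\,P^1(Y_{1,z}=1,\;Y_{0,z}\neq1).\tag{1}$$

CTFTR accepts neither $b-h$ as a query nor the laboratory study as an input. ■

This paper gives an exact account of such inferences. Its contributions are the following.

1. **Unique factorization.** Counterfactual probabilities are products of primes, and no polynomial identity relates distinct primes (Theorem 2.1).
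2. **Graphical characterization.** A rational query is transportable if and only if it depends only on covered primes (Theorem 4.1). Necessity holds for all designs. Sufficiency holds for *admissible* designs, which include all inputs of the CLB theorem.
3. **Algorithm and complexity.** We give a sound and complete algorithm and classify the complexity of the problem (Theorem 5.1). On the instances of CLB, the time is still $O(n^4z)$.

On the side of the data, the closest work is by Raghavan & Bareinboim (2025; 2026). They characterize the counterfactual distributions that can be sampled, and give a complete method for identifying a counterfactual probability from counterfactual data in one domain. Lee & Shpitser (2020) study identification from experiments at specified values. On the side of the query, polynomial programming bounds counterfactual quantities for fixed ranges and numerical data (Zhang et al., 2022; Duarte et al., 2024), but gives no graphical criterion. We know of no earlier complete graphical criterion for general rational queries, even in one domain.

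Several ingredients are borrowed. Response functions go back to Balke & Pearl (1994). Our normal form follows the node merging of Shpitser & Pearl (2007) and the ancestral components of Correa et al. (2021). The sufficiency proof uses the c-factor operations of Tian & Pearl (2002). The necessity proof takes probabilities of connected sets as coordinates, as in Drton & Richardson (2008), and perturbs the uniform law, as in Evans (2018). Theorem 2.1 is analogous to the independence of connected subgraph densities (Erdős et al., 1979). Kivva et al. (2022; 2023) found gaps in earlier completeness proofs concerning positivity and conditioning. Our argument relies on no earlier completeness result.

Section 2 introduces primes, and Section 3 defines designs and the task. Section 4 gives the criterion and Section 5 the algorithm. Section 6 concludes. Proofs are in the appendices.

### 1.1. Preliminaries

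Every domain has a structural causal model over the same $n$ variables, with independent exogenous variables and an acyclic diagram. The target domain is $\pi^*$. A *model* is a collection of such SCMs, one per domain, with common finite ranges. Values of different variables are regarded as different objects.

A *constant* is a value mentioned in the query or in the description of the data. Different constants denote different values. The ranges contain the constants and are otherwise unrestricted. This is also the convention of CLB, whose proofs enlarge ranges.

Each domain uses one *mechanism* for each variable. A mechanism may be shared by several domains. It is then the same function of the same parents and exogenous variables, with the same exogenous law. Accordingly, the diagrams agree on the parents of a shared mechanism and on bidirected edges between shared mechanisms. Any sharing pattern is allowed. The selection diagrams of CLB are the case in which $\pi^i$ uses the target's mechanisms outside a set $\Delta^i$ and its own inside $\Delta^i$.

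Two mechanisms are *adjacent* if they are equal or are joined by a bidirected edge in some domain. A collection of objects that each carry a mechanism splits into connected *components* under adjacency. For the variables of one diagram, these are the usual c-components.

## 2. Response Tables and Prime Events

Fixing the exogenous variables turns a mechanism $f$ into a function of its parents. We therefore treat $f$ as a random function.

**Definition 2.1 (Table).** An *entry* is an equation $f(\mathbf x)=y$, with *slot* $(f,\mathbf x)$, *arguments* $\mathbf x$ and *output* $y$. A *table* is a set of entries with distinct slots. For a set $S$ of entries from one domain, $m(S)$ is the probability that they all hold. ■

The numbers $m(S)$ are the ctf-factors of CLB. They are the same in every domain that contains the mechanisms of $S$. We have $m(\emptyset)=1$, and $m(S)=0$ if $S$ is not a table. Independence of the exogenous variables and total probability give

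$$m(S)=\prod_{C\text{ component of }S}m(C),\tag{2}$$

$$m(S)=\sum_y m\big(S\cup\{f(\mathbf x)=y\}\big).\tag{3}$$

A *term* is a constant or an expression $f_V(t_1,\dots,t_k)$, where $f_V$ is the target mechanism of $V$ and there is one term for each parent. Every counterfactual variable, nested or not, is a term. For instance, $Y_{1,Z_0}=f_Y(1,f_Z(0))$. Equal subterms are stored once, so this translation has polynomial size.

An *event* is a conjunction of assertions $t=c$, with $t$ a term and $c$ a constant. Probabilities of other Boolean combinations are expanded by inclusion–exclusion before being given as input.

**Definition 2.2 (Normal form).** Label the subterms of an event as follows, taking the variables in topological order.

- A constant is its own label.
- The *left side* of $f_V(t_1,\dots,t_k)$ is obtained by replacing each $t_i$ by its label.
- If some assertion $t=c$ has a term $t$ with this left side, the label is $c$. Otherwise the label is a *free symbol*, one for each left side.

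The event is *impossible* if it assigns two constants to one left side, or equates two different constants. Otherwise its *normal form* consists of the formal entries "left side = label" for the asserted nonconstant terms and, recursively, for each free symbol that is an argument of an included entry. ■

In a normal form, each free symbol is the output of exactly one entry and an argument of at least one.

**Definition 2.3 (Prime).** Link two entries of a normal form if their mechanisms are adjacent or they share a free symbol. The connected classes under these links are its *primes*. Primes that differ by a renaming of free symbols are identified. For a prime $\gamma$, put

$$p_\gamma=\sum_\alpha m(\gamma(\alpha))=\sum_\alpha\ \prod_{C\text{ component of }\gamma}m(C(\alpha)),\tag{4}$$

where $\alpha$ ranges over assignments of values to the free symbols, and $\gamma(\alpha)$ is the result of substituting them. ■

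Components are defined by adjacency alone, so a prime can have several.

**Lemma 2.1 (Factorization).** *An impossible event has probability zero. Every other event has probability $\prod_\gamma p_\gamma$, where $\gamma$ ranges over its primes.* ■

**Example 2.1 (Primes).** In Example 1.1, let

$$\gamma_0=\{f_Z(0)=u,\ f_Y(0,u)=1\},\qquad \gamma_1=\{f_Z(1)=v,\ f_Y(1,v)=1\},$$
$$\gamma_2=\{f_Z(0)=u,\ f_Y(1,u)=1\}.$$

These are primes, as are $\gamma_0\cup\gamma_1$ and $\gamma_0\cup\gamma_2$. We have

$$b=p_{\gamma_1}-p_{\gamma_0\cup\gamma_1},\qquad h=p_{\gamma_0}-p_{\gamma_0\cup\gamma_1},\qquad d=p_{\gamma_2}-p_{\gamma_0\cup\gamma_2}.\quad■$$

The next result shows that Lemma 2.1 accounts for every polynomial identity among counterfactual probabilities.

**Theorem 2.1 (Independence of primes).** *For distinct primes $\gamma_1,\dots,\gamma_r$, there are finite ranges on which the attainable vectors $(p_{\gamma_1},\dots,p_{\gamma_r})$ contain a nonempty open subset of $\mathbb R^r$.* ■

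## 3. Transporting Counterfactual Queries Across Domains

We describe a study by the evaluations of mechanisms that it performs on one unit.

**Definition 3.1 (Design).** A *design* in a domain consists of a finite set $D$ of *gates* and a finite set of *controls*. A control is a value of some variable, chosen by the experimenter. A gate applies a mechanism of the domain. For each parent of that mechanism it takes one input, which is a gate, control or constant for that parent. The *data* are the joint distributions of all gates, evaluated on the same unit, under all settings of the controls. ■

A gate is a *child* of the gates that it takes as inputs. For $H\subseteq D$ and an assignment $a$ of values to gates and controls, let $H(a)$ be the set of entries displayed by the gates of $H$. The data are then the numbers $m(D(a))$. A model is *positive* if, for each available design, $m(D(a))>0$ whenever $D(a)$ is a table.

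**Example 3.1 (Designs).**

- An experiment on $\mathbf Z$ has one control for each variable of $\mathbf Z$ and one gate for each other variable. A positive input $P^i(\mathbf v;\sigma_{\mathbf Z})$ of CLB equals $m(D(\mathbf v))$ times a known positive policy, so it is equivalent to this design.
- Replacing controls by constants gives a single treatment arm.
- Feeding different controls for $X$ to different children gives an edge intervention (Shpitser & Tchetgen Tchetgen, 2016).
- Keeping the gate for $X$ while its children read a control gives counterfactual randomization (Bareinboim et al., 2015).
- The laboratory study of Example 1.1 has four controls and the two gates $f_Y(x,z)$ and $f_Y(x',z')$. ■

**Definition 3.2 (Simple and admissible designs).** A design is *simple* if no two gates have the same mechanism. A gate is *exposed* if it has a child to which it is not adjacent. A design is *admissible* if no two exposed gates have the same mechanism. ■

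Simple designs are admissible, and adding childless gates to them preserves admissibility. Every design is admissible in a diagram where each directed edge is accompanied by a bidirected edge.

**Definition 3.3 (Transportability).** A *query* $\Phi$ is an arithmetic circuit with operations $+,-,\times,\div$, whose inputs are integers and target probabilities of events. It is *defined* in a model if no division by zero occurs, and we assume it is defined in some model. It is *transportable* from a finite collection of designs if it has the same value in any two positive models that have the same ranges and data and in which it is defined. ■

By Lemma 2.1, a query is a rational function of indeterminates $p_\gamma$. We say that it *depends on* $\gamma$ if $\partial\Phi/\partial p_\gamma$ is not identically zero.

**Definition 3.4 (Visible table).** A set of gates is *reachable* if it is obtained from $D$ by a sequence of the following operations:

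1. delete a gate that has no child in the current set;
2. pass to a component of the current set.

A table is *visible* if it equals $H(a)$ for a reachable set $H$ of some available design and some assignment $a$. ■

**Lemma 3.1 (Visible tables are transportable).** *If $S$ is visible in an admissible design, then in every positive model $m(S)$ is positive and is given by an explicit rational function of that design's data.* ■

## 4. A Criterion for Transportability

**Definition 4.1 (Covered prime).** A design *covers* a component $C$ of a prime if $C=H(\ell)$ for some reachable set $H$ and some assignment $\ell$ of labels to the gates of $H$ and their inputs, with constants left unchanged. A prime is *covered* if each of its components is covered by some available design. ■

Different components may be covered in different domains. Since $C$ contains only target mechanisms, the covering domain must share those mechanisms with the target.

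**Theorem 4.1 (Transportability of rational queries).**

*(a) For arbitrary designs, if $\Phi$ depends on a prime that is not covered, then $\Phi$ is not transportable. The two witnessing models can be chosen so that every table has positive probability.*

*(b) If every prime on which $\Phi$ depends is covered by admissible designs, then $\Phi$ is transportable.*

*Hence, for admissible designs, $\Phi$ is transportable if and only if it depends only on covered primes.* ■

To prove (a), we add many interchangeable values to each range. In models symmetric in these values, certain table probabilities form free coordinates, and the data depend only on the visible ones. A Jacobian computation shows that the other coordinates move the uncovered primes independently.

**Example 4.1 (Covering).** In Example 2.1, the component $\{f_Z(0)=u,\ f_Z(1)=v\}$ of $\gamma_0\cup\gamma_1$ is not covered, since no design evaluates the target's $f_Z$ twice. The other primes are covered: the trial covers their $Z$-components, and the laboratory covers their $Y$-components. Thus $b$ and $h$ are not transportable, while $b-h$ and $d$ are. ■

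### 4.1. Contrasts and Conditional Queries

**Corollary 4.1.** *Suppose the designs are admissible.*

*(a) Let $E_1,\dots,E_k$ be possible events with distinct normal forms, and let all $c_j\neq0$. Then $\sum_jc_jP^*(E_j)$ is transportable if and only if every $P^*(E_j)$ is.*

*(b) If $E\wedge F$ is possible, then $P^*(E\mid F)$ is transportable if and only if every prime that belongs to exactly one of $E\wedge F$ and $F$ is covered.* ■

Part (a) says that once like terms have been collected, no further cancellation can rescue a contrast. Part (b) contains the task of the CLB theorem.

**Remark 4.1 (All outcome values).** To ask whether $P^*(\mathbf y_*\mid\mathbf x_*)$ is transportable for all outcome values at once, give each distinct term its own fresh constant as its value and test that one query. ■

**Remark 4.2 (Outcomes with known ranges).** Suppose $Y$ has no children in any diagram and has known range $\{y_0,\dots,y_k\}$. Rewrite each assertion of the value $y_0$ as the complement of the other values. Theorem 4.1 then holds with this range fixed. ■

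### 4.2. Repeated Evaluation

**Corollary 4.2 (Limit of $r$ evaluations).** *Suppose no design uses a mechanism more than $r$ times. Suppose also that one design has $r$ gates for every target mechanism, with a separate control for every input. Then $\Phi$ is transportable if and only if each prime on which it depends has at most $r$ entries per mechanism.* ■

The case $r=1$ parallels the limit on identification from realizable data described by Raghavan & Bareinboim (2026). Admissibility cannot simply be dropped from Theorem 4.1(b).

**Example 4.2 (A repeated mediator).** Take $X\to Z\to Y$ and $X\to Y$, with binary variables and no confounding. Consider the gates $Z_j=f_Z(x_j)$ and $Y_j=f_Y(x_j,Z_j)$ for $j=1,2$. Both $Z$-gates are exposed. The set $\{Y_1,Y_2\}$ covers the prime $\{f_Y(0,0)=1,\ f_Y(0,1)=1\}$. However, $x_1=x_2$ forces $Z_1=Z_2$, so these two slots are never seen together.

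In one model, let all slots have independent fair outputs. In another, make the single change $f_Y(0,1)=f_Y(0,0)$. Both models are positive and have the same data, but the prime has values $1/4$ and $1/2$. ■

## 5. A Sound and Complete Algorithm for Rational Queries

**Algorithm 1** RATTR

**Input:** the diagrams and sharing pattern, admissible designs, and a query $\Phi$.
**Output:** an estimand for $\Phi$, or FAIL.

1. Compute the normal form and the primes of every event in $\Phi$.
2. Replace each event probability by zero or by its product of primes.
3. Determine which primes are covered.
4. **If** $\Phi$ depends on an uncovered prime, **return** FAIL.
5. **Return** $\Phi$, with the covered primes evaluated by (4) and Lemma 3.1, and the other primes set to any numbers that cause no division by zero.

Call a query *explicit* if it is a quotient of two polynomials in event probabilities, each written as a sum of products. Conditional probabilities, linear contrasts and odds ratios are explicit. *Polynomial identity testing* (PIT) asks whether a division-free arithmetic circuit over the integers computes the zero polynomial.

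**Theorem 5.1 (RATTR completeness).** *A query is transportable from admissible designs if and only if RATTR returns an estimand, and that estimand is correct. Moreover:*

*(i) For simple designs and explicit queries, the decision takes deterministic polynomial time. For one conditional probability with $O(n)$ non-nested counterfactual variables and $z\ge1$ designs, it takes time $O(n^4z)$.*

*(ii) For simple designs and arbitrary queries, the decision problem is polynomial-time equivalent to PIT. It is therefore solvable in randomized polynomial time with one-sided error.*

*(iii) For admissible designs and explicit queries, the decision problem is NP-complete. It is NP-hard already for one event, one design and four variables.* ■

## 6. Conclusions

We extended complete counterfactual transportability from single probabilities to rational functions of them, and from interventional data to admissible counterfactual designs. The extension rests on the independence of primes (Theorem 2.1), which leads to a graphical criterion (Theorem 4.1) and an algorithm (Theorem 5.1).

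Three limits remain. For designs that are not admissible, the criterion is necessary but not always sufficient. Every gate of a design must be recorded. Finally, apart from Remark 4.2, we do not use knowledge that a range is small, which can make further queries transportable.

## A. The Graphical Criterion

### A.1. Factorization and Sufficiency

**Proof of Lemma 2.1.** Fix the response functions. Give each free symbol the value of its left side, computed recursively, and call this assignment $\alpha_0$.

Proceed in topological order. If all assertions about variables before $V$ hold, then by induction each subterm for those variables has the value of its label. Hence each nonconstant subterm for $V$ has the value of its left side. An impossible event therefore never occurs. For a possible event, the same induction shows that it occurs exactly when the entries with constant outputs hold under $\alpha_0$.

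On the symbols of the normal form $\Gamma$, the assignment $\alpha_0$ is the only one that satisfies the entries with free outputs. So the event is the disjoint union over $\alpha$ of the events "$\Gamma(\alpha)$ holds". Different primes share no free symbols and have no adjacent mechanisms. By (2), $\sum_\alpha m(\Gamma(\alpha))=\prod_\gamma p_\gamma$. □

**Proof of Lemma 3.1.** We show that both operations preserve the following property of $H$: whenever $H(a)$ is a table, $m(H(a))$ is positive and computable from the data. The property holds for $D$.

Suppose $g$ has no child in $H$. By (3),

$$m\big((H\setminus\{g\})(a)\big)=\sum_y m\big(H(a[g\mapsto y])\big).\tag{5}$$

If the set on the left is a table, so is at least one set on the right. This proves the property for $H\setminus\{g\}$.

Now let $K$ be a component of $H$, and let $K(a)$ be a table. For each mechanism used in $H\setminus K$, modify $a$ so that all its gates in $H\setminus K$ have a common value. Use the value of its exposed gate if that gate lies in $H\setminus K$, and any value otherwise. By admissibility, only unexposed gates change. These have no children in $K$, because they are not adjacent to $K$. So $K(a)$ is unchanged.

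The mechanisms of $H\setminus K$ do not occur in $K$, and each now has a single output. Thus $H(a)$ is a table and $m(H(a))>0$. Order the gates topologically, and let $H_{\le g}$ and $H_{<g}$ be the initial segments of $H$. Their probabilities are positive and computable by (5). Applying (2) and telescoping gives

$$\prod_{g\in K}\frac{m(H_{\le g}(a))}{m(H_{<g}(a))}=\prod_{g\in K}\frac{m(K_{\le g}(a))}{m(K_{<g}(a))}=m(K(a)).\qquad□$$

**Proof of Theorem 4.1(b).** If $C=H(\ell)$, then $C(\alpha)=H(\alpha\circ\ell)$. This set is either visible or not a table. By Lemma 3.1 and (4), the data determine each prime on which $\Phi$ depends.

Write $\Phi=A/B$ in lowest terms. The polynomials $A,B$ involve only those primes. At a point where the circuit does not divide by zero, it yields a representation $\Phi=A'/B'$ with $B'$ nonzero at that point. Since $B$ divides $B'$, the circuit has value $A/B$ there. Its value is therefore determined by the data, whatever numbers the other primes take. □

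### A.2. Necessity

Fix finitely many distinct primes and finitely many arbitrary designs. Let $s$ bound the number of entries of each prime and the number of gates of each design.

For each prime $\gamma$ and each of its free symbols, introduce a new value, called a *private name* of $\gamma$. Let $\alpha_\gamma$ assign these names to the symbols. Constants and private names are the *named* values. Add *anonymous* values until every range has size $N$. Let $\mathfrak S$ be the group that permutes the anonymous values of each variable separately. Constants in $O(\cdot)$ do not depend on $N$.

We consider joint laws for all mechanisms of all domains. They are generated from independent exogenous variables, each used by one mechanism or by two adjacent ones. Restricting such a law to each domain gives a model. Equations (2) and (3) hold for all sets of entries. The law is *symmetric* if $m$ is invariant under $\mathfrak S$.

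An entry of a table is *dangling* if its output is anonymous and occurs nowhere else in the table. A table is *basic* if it is nonempty and connected, has at most $s$ entries, and has no dangling entry. For large $N$, the number of orbits of basic tables does not depend on $N$. Introduce one indeterminate $\xi_S$ per orbit. Visibility is invariant under $\mathfrak S$, so we may speak of visible indeterminates.

**Lemma A.1 (Expansion).** *For each table $S$ with at most $s$ entries there is a polynomial $R_S(\xi)$ with these properties.*

*(a) Under a symmetric law, $m(S)=R_S(\xi)$ when each $\xi_{S'}$ is set to $m(S')$.*

*(b) $R_S$ is the product of $R_C$ over the components $C$ of $S$, and $R_S=\xi_S$ for basic $S$.*

*(c) If $S$ is visible, $R_S$ involves only visible indeterminates.*

*(d) If $S$ has an entry with a named output and an anonymous argument, every monomial of $R_S$ contains some $\xi_{S'}$ for which $S'$ has an anonymous value.* ■

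*Proof.* Use induction on the number of entries plus the number of distinct anonymous values. Put $R_\emptyset=1$, and use (b) as the definition for disconnected tables and for basic tables.

In the remaining case, choose a dangling entry $f(\mathbf x)=y$, and let $S'$ be the rest of $S$. Let $J$ be the set of values of the output variable that are named or occur in $S'$. Permuting the values outside $J$ fixes $S'$ and $\mathbf x$. Under a symmetric law, these values therefore contribute equally to (3). So define

$$R_S=\frac1{N-|J|}\Big(R_{S'}-\sum_{y'\in J}R_{S'\cup\{f(\mathbf x)=y'\}}\Big).\tag{6}$$

All tables on the right come earlier in the induction. This proves (a) and (b).

For (c), let $S=H(a)$ with $H$ reachable. The components of $S$ come from components of $H$, so they are visible. In case (6), the gates of $H$ that display the dangling entry have no children in $H$, since $y$ is not an argument in $S$. Deleting these gates shows that $S'$ is visible. Changing their values to $y'$ shows that the other tables in (6) are visible.

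For (d), the specified entry is not dangling. It belongs to every table on the right of (6), and to one factor of a product over components. The claim is immediate for basic tables and follows in general by induction. □

**Lemma A.2 (Free coordinates).** *For large $N$, the vectors $(m(S))_{S\text{ basic}}$ of symmetric laws with full support contain a nonempty open subset $\Omega$ of the space of $\xi$.* ■

*Proof.* Take as reference the uniform law, under which all slots have independent uniform outputs. For a basic table $S$, let $K(S)$ be its set of mechanisms. For $f\in K(S)$, put

$$\varphi_{S,f}=\prod_{(f(\mathbf x)=y)\in S}\big(N\,\mathbf 1[f(\mathbf x)=y]-1\big),\qquad \varphi_S=\prod_{f\in K(S)}\varphi_{S,f}.$$

Each $\varphi_{S,f}$ has mean zero under the uniform law.

Choose a rooted spanning tree of $K(S)$ in the adjacency graph. Place an independent fair sign $\varepsilon_{S,e}$ on each of its edges. Given all signs, draw the mechanisms independently using private randomness, with $f$ having density

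$$1+\sum_{S:\,f\in K(S)}w_{S,f}\,\varphi_{S,f}\prod_{e\ni f}\varepsilon_{S,e}.\tag{7}$$

Here $w_{S,f}=\eta$ away from the root, and $w_{S,f}=\theta_{[S]}\,\eta^{1-|K(S)|}$ at the root. There is one parameter $\theta_{[S]}$ for each orbit $[S]$. Fix $\eta>0$ small, and then let $\theta$ range over a small neighborhood of zero. All densities (7) are then positive. Each sign is used only by two adjacent mechanisms, as required.

Multiply the densities (7) and average over the signs. In a term of the expansion, each mechanism selects either $1$ or a table. The term averages to zero if an edge of the tree of some $S$ has exactly one endpoint selecting $S$. Hence, in a surviving term, each selected $S$ is selected by all of $K(S)$. The joint density is therefore

$$\sum_{\mathcal A}\ \prod_{S\in\mathcal A}\theta_{[S]}\,\varphi_S,$$

where $\mathcal A$ ranges over families of basic tables with pairwise disjoint sets of mechanisms. This law is symmetric and has full support.

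For a basic table $S_0$ and an orbit $\mathcal O$, it follows that

$$\frac{\partial m(S_0)}{\partial\theta_{\mathcal O}}\Big|_{\theta=0}=\sum_{S\in\mathcal O}\mathbb E_{\rm unif}\big[\mathbf 1[S_0\text{ holds}]\,\varphi_S\big].\tag{8}$$

A summand vanishes if $S$ has a slot that $S_0$ lacks. So the Jacobian is block triangular when orbits are sorted by the number of entries. Within a diagonal block, only tables $S$ with the same slots as $S_0$ contribute. Each contributes

$$\prod_{\text{slots}}\Big(\mathbf 1[S\text{ and }S_0\text{ have the same output}]-\frac1N\Big).$$

The table $S=S_0$ contributes $1+O(1/N)$. Classify the other tables by the number $j$ of their distinct anonymous outputs that do not occur in $S_0$.

- For $j=0$, there are $O(1)$ tables. Each differs from $S_0$ in some output and contributes $O(1/N)$.
- For $1\le j\le s$, there are $O(N^j)$ tables. The new values are not arguments, because the slots are those of $S_0$. Since $S$ has no dangling entry, each new value is the output of at least two entries. Each table thus contributes at most $N^{-2j}$ in absolute value.

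Every diagonal block is therefore $I+O(1/N)$, with dimension independent of $N$. For large $N$ the Jacobian is invertible, and the inverse function theorem applies. □

Fix such an $N$. For each prime, define

$$P_\gamma(\xi)=\sum_{\alpha:\ \gamma(\alpha)\text{ is a table}}R_{\gamma(\alpha)}(\xi).$$

Under symmetric laws, $p_\gamma=P_\gamma(\xi)$.

The set $\gamma(\alpha_\gamma)$ is a table, because $\alpha_\gamma$ assigns distinct new values. Call its components *canonical*. They have only named values, so they are basic. Choose one component $C_\gamma$ of each prime, uncovered if possible, and write $\xi_\gamma$ for the indeterminate of $C_\gamma(\alpha_\gamma)$.

**Lemma A.3 (Jacobian of the primes).** *The determinant of the square matrix $(\partial P_\delta/\partial\xi_\gamma)_{\delta,\gamma}$ is a nonzero polynomial.* ■

*Proof.* Let $e(S)$ count the entries of $S$ whose outputs are private names. For $T>0$, evaluate at the point

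$$\xi_S=T^{e(S)}\ \text{ if }S\text{ is canonical},\qquad \xi_S=0\ \text{ otherwise}.$$

Suppose an assignment $\alpha$ for $\delta$ uses an anonymous value. Among the symbols with anonymous values, take one whose variable is last in topological order. It is an argument of some entry, and that entry has a named output. By Lemma A.1(d), $\alpha$ contributes nothing to any $\partial P_\delta/\partial\xi_\gamma$ at our point.

For the other assignments, Lemma A.1(b) makes $R_{\delta(\alpha)}$ a product of distinct indeterminates. Hence

$$\xi_\gamma\frac{\partial P_\delta}{\partial\xi_\gamma}=\sum_\alpha T^{e(\delta(\alpha))},\tag{9}$$

where the sum is over those $\alpha$ for which all components of $\delta(\alpha)$ are canonical and one of them is $C_\gamma(\alpha_\gamma)$.

Let $k_\delta$ be the number of free symbols of $\delta$. Only an entry with a free output can acquire a private name as its output, so $e(\delta(\alpha))\le k_\delta$. Divide row $\delta$ of (9) by $T^{k_\delta}$ and let $T\to\infty$. The limit $L_{\delta\gamma}$ counts the assignments in (9) with $e(\delta(\alpha))=k_\delta$. The assignment $\alpha_\gamma$ shows that $L_{\gamma\gamma}\ge1$.

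We claim that $L_{\delta\gamma}>0$ implies $\delta=\gamma$ or $|\delta|<|\gamma|$. Let $\alpha$ be counted by $L_{\delta\gamma}$.

If $k_\delta=0$, then $\delta$ has one component and equals $C_\gamma(\alpha_\gamma)$. So $C_\gamma$ has no free symbols. It is then linked to no other component, and $\gamma=C_\gamma=\delta$.

If $k_\delta>0$, every component of $\delta$ contains a free symbol, and every free symbol receives a private name. Two components that share a symbol become canonical tables that share a private name, so these tables belong to the same prime. Since $\delta$ is linked, all of them belong to $\gamma$. Thus $\delta(\alpha)\subseteq\gamma(\alpha_\gamma)$.

The $k_\delta$ entries with free outputs remain distinct under $\alpha$, and each private name is the output of only one entry of $\gamma(\alpha_\gamma)$. So $\alpha$ is injective. It follows that $|\delta|=|\delta(\alpha)|\le|\gamma|$, with equality only if $\delta$ is a renaming of $\gamma$. This proves the claim.

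When the primes are sorted by size, $L$ is triangular with a positive diagonal. The determinant is therefore nonzero for large $T$. □

**Proof of Theorem 2.1.** The determinant in Lemma A.3 is nonzero at some point of the open set $\Omega$. The map $\xi\mapsto(P_\gamma(\xi))_\gamma$ is a submersion there, so the image of $\Omega$ contains a nonempty open set. In particular, the polynomials $P_\gamma$ are algebraically independent. □

**Proof of Theorem 4.1(a).** Apply the construction to all primes of the events in $\Phi$. Let $\mathcal U$ be the set of uncovered primes.

If $\gamma\in\mathcal U$, then $\xi_\gamma$ is not visible. Otherwise $C_\gamma(\alpha_\gamma)=H(a)$ for some reachable $H$. Private names are not constants of any design, so replacing them by their symbols would give a cover of $C_\gamma$.

If $\delta\notin\mathcal U$, every component of every table $\delta(\alpha)$ is visible. By Lemma A.1(b) and (c), $P_\delta$ involves only visible indeterminates. Thus $\partial P_\delta/\partial\xi_\gamma=0$ for $\delta\notin\mathcal U$ and $\gamma\in\mathcal U$. The matrix of Lemma A.3 is block triangular, and its $\mathcal U\times\mathcal U$ block is nonsingular over $\mathbb R(\xi)$.

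Put $\Psi(\xi)=\Phi(P(\xi))$. By algebraic independence, substituting $P$ keeps nonzero rational functions nonzero. This applies to all divisors in the circuit, and to all nonzero derivatives $\partial\Phi/\partial p_\delta$. For $\gamma\in\mathcal U$, the chain rule gives

$$\frac{\partial\Psi}{\partial\xi_\gamma}=\sum_{\delta\in\mathcal U}\frac{\partial\Phi}{\partial p_\delta}(P(\xi))\,\frac{\partial P_\delta}{\partial\xi_\gamma}.$$

By hypothesis, some $\partial\Phi/\partial p_\delta$ with $\delta\in\mathcal U$ is nonzero. Since the block is nonsingular, $\partial\Psi/\partial\xi_\gamma\not\equiv0$ for some $\gamma\in\mathcal U$.

Choose a point of $\Omega$ at which the circuit is defined and this derivative is nonzero. A small change of $\xi_\gamma$ alone gives a second point of $\Omega$ at which the circuit is defined and $\Psi$ has a different value. By Lemma A.2, both points come from symmetric laws of full support.

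Each data value $m(D(a))$ is zero or the probability of a visible table. By Lemma A.1(c), it is the same at both points. The two models therefore agree on the data and disagree on $\Phi$. □

### A.3. Special Cases

**Proof of Corollary 4.1.** Distinct normal forms give distinct squarefree monomials in the primes. A linear combination of distinct monomials with nonzero coefficients depends on every prime that occurs in it. A quotient of two squarefree monomials depends exactly on the primes that occur in just one. Apply Theorem 4.1. □

**Proof of Remark 4.1.** Fresh constants are one possible choice of values, so the test is necessary. Conversely, the factorization of a possible event uses only that equal labels have equal values. It remains valid when the fresh constants are replaced by arbitrary values. The equations $C=H(\ell)$ also remain valid, since no design mentions the fresh constants. The same estimand thus serves for all values. □

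**Proof of Remark 4.2.** Sufficiency holds for all ranges. For necessity, take the two witnessing models and merge all values of $Y$ other than $y_1,\dots,y_k$ into $y_0$. Since $Y$ has no children, this preserves the diagrams, full support, equality of the data, and the value of the rewritten query. □

**Proof of Corollary 4.2.** A cover needs at least one gate per entry, so Theorem 4.1(a) gives necessity. In the specified design every gate is childless. Hence the design is admissible and every set of gates is reachable. Its inputs are separate controls, so it covers every component with at most $r$ entries per mechanism. Apply Theorem 4.1(b). □

## B. Algorithm

**Proof of Theorem 5.1.** Soundness and completeness follow from Theorem 4.1. The proof of part (b) of that theorem justifies line 5.

*Primes.* Normal forms and their primes are computed in polynomial time from the definitions. Name each free symbol by its left side, using one dictionary for all events. By induction in topological order, a renaming between two primes preserves these names. Equality of primes is therefore equality of sets.

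*Reachability.* Let $H$ be a nonempty connected set of gates. Starting from $D$, pass to the component containing $H$ and delete childless gates outside $H$, for as long as either step changes the set. If the result is $H$, then $H$ is reachable.

Otherwise the result is a connected set $H^+\supsetneq H$ in which every gate outside $H$ has a child. Any operation on a superset of $H^+$ that retains $H$ also retains $H^+$. So $H$ is not reachable. The test takes polynomial time, and time $O(n^3)$ for a simple design.

*Covering in a simple design.* The component $C$ must have one entry per mechanism, and $H$ must consist of the gates with these mechanisms. The assignment $\ell$ is then forced. It remains to check that constants match, that no gate or control receives two labels, and that $H$ is reachable.

(i) After line 2, an explicit query is a quotient $A/B$ of polynomials given as lists of monomials. It depends on $\gamma$ exactly when $B\,\partial A/\partial p_\gamma-A\,\partial B/\partial p_\gamma\neq0$. Expanding this expression takes polynomial time.

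A conditional probability with $O(n)$ non-nested counterfactual variables has $O(n^2)$ subterms, each with at most $n$ arguments. Its two normal forms are computed and compared in time $O(n^3\log n)$. Each has at most $n$ components, because different components use different mechanisms. Testing these against $z$ designs takes time $O(n^4z)$.

(ii) Tracking numerators and denominators gives division-free circuits $A,B$ of polynomial size with $\Phi=A/B$. Let $\mathbf c$ list the covered primes, and let $\mathbf u,\mathbf u'$ be two copies of the uncovered ones. The query depends on no uncovered prime exactly when

$$A(\mathbf c,\mathbf u)B(\mathbf c,\mathbf u')-A(\mathbf c,\mathbf u')B(\mathbf c,\mathbf u)\equiv0.$$

This is an instance of PIT, which lies in coRP (Ibarra & Moran, 1983).

Conversely, let a circuit compute a polynomial $A$ in $r$ indeterminates. Take isolated variables $V_0,\dots,V_r$ and no data. The probabilities $P^*(V_j=1)$ are distinct uncovered primes. Hence

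$$P^*(V_0=1)\cdot A\big(P^*(V_1=1),\dots,P^*(V_r=1)\big)$$

is transportable exactly when $A\equiv0$.

(iii) As in (i), compute the primes on which the query depends. A certificate gives a design and a pair $(H,\ell)$ for each of their components. It can be checked in polynomial time, so the problem is in NP.

For hardness we use three-dimensional matching: given a set of triples from three disjoint sets and an integer $k$, it is NP-complete to decide whether $k$ of the triples are pairwise disjoint (Karp, 1972). We may assume that $k$ is between $1$ and the number of triples.

Take one domain in which $Y$ has three parents. Create a control for each element, and a gate $f_Y(a,b,c)$ for each triple $(a,b,c)$. All gates are childless, so the design is admissible and every set of gates is reachable. Let the query be

$$P^*\Big(\bigwedge_{j=1}^k f_Y(j,j,j)=1\Big).$$

This is one prime with one component. In a cover, gates that display different entries share no control, so they yield $k$ disjoint triples. Conversely, labeling the controls of the $j$-th of $k$ disjoint triples by $j$, and their gates by $1$, gives a cover. By Theorem 4.1, the query is transportable exactly when the matching exists. □
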